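# Matchability of heterogeneous latent position networks: a sharp threshold, and polynomial time at vanishing correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two networks on the same $n$ individuals may link them by different rules. We model such a pair by common latent positions of fixed dimension and two unknown smooth kernels, bounded away from $0$ and $1$ and subject to a constant-rank condition. The mean degree has order $\Delta=n^{\gamma+o(1)}$ with $\gamma>0$, and the edge correlation is $\varrho$. The goal is to match all but a vanishing fraction of the vertices without seeds. Our thresholds depend on the kernels only through the number $k$ of latent dimensions that they share. Suppose $k\gamma<2$. For $\gamma>1/2$ we prove an all-or-nothing transition at $n\varrho^2=(4-2k\gamma)\log n$, and for $\gamma<1/2$ we locate the transition at $\varrho\asymp1/\Delta$. For $k\ge1$ we give a polynomial-time algorithm that succeeds at the polynomially small correlation $n^{\varepsilon}\Delta^{-\min(k,4)/4}$. When $k\ge4$ this is optimal up to the factor $n^\varepsilon$. If $k\gamma>2$, polynomial-time matching needs no edge correlation. None of the estimators knows the kernels or $k$.

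## 1 Introduction and Background

Graph matching asks for the hidden correspondence between the vertices of two networks, and the study of matchability asks when that correspondence can be recovered. For correlated Erdős–Rényi graphs much is known. Dense pairs with edge correlation $\varrho$ pass from unmatchable to matchable at $n\varrho^2=4\log n$ [19]. In sufficiently sparse pairs, almost all vertices can be matched once the intersection graph has diverging mean degree [3]. Polynomial-time algorithms exist at constant correlation [6, 13], and low-degree bounds for detection suggest that polynomially small correlation is intractable [4]. For inhomogeneous graphs there are recovery conditions in subsampling models [15, 16], and an efficient algorithm at correlation close to one [5].

Lyzinski and Sussman [12] stressed that real pairs are often *heterogeneous*: their edge probability matrices $Q_1$ and $Q_2$ differ. They showed that this can defeat the usual matching objective. Their remedy is to estimate each $Q_i$ by universal singular value thresholding (USVT) [2] and subtract it. For dense graphs of low rank, this recovers almost all vertices when $n\varrho^2/\log n\to\infty$, provided a quadratic assignment problem is solved exactly. They left the information-theoretic and computational limits open.

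Centering treats $Q_1$ and $Q_2$ as a nuisance. Yet the two matrices describe the same individuals, so they can carry information about the correspondence even when they look nothing alike. We determine how much, for smooth latent position models. Let $\Delta=n^{\gamma+o(1)}$ be the order of the mean degree, and let $k$ be the number of latent dimensions that both networks respond to. The table gives the correlation needed to match almost all vertices.

| Regime | Information threshold | Sufficient in polynomial time |
|---|---|---|
| $k\gamma<2,\ \gamma>1/2$ | $\sqrt{(4-2k\gamma)\log n/n}$ | $n^\varepsilon\Delta^{-k/4}$, for $k\ge1$ |
| $k\gamma<2,\ \gamma<1/2$ | of order $1/\Delta$ | $n^\varepsilon\Delta^{-\min(k,4)/4}$, for $k\ge1$ |
| $k\gamma>2$ | $0$ | $0$ |

Our main results are the sharp threshold in the first row (Theorem 5) and the algorithm for the first two rows (Theorem 7). The algorithm works at polynomially small correlation in a regime where the latent geometry alone matches almost no vertex.

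The closest earlier work restricts how the two geometries are related.

- Point clouds related by the identity or by a rotation are treated in [10, 17], and high-dimensional geometric graphs with a common kernel in [8].
- Wang and Hu [18] allow an unknown linear relation between Gaussian databases.
- Qi, Andersson, Viechnicki and Lyzinski [14] match identically distributed dot product graphs using seeds and no edge correlation. They raise the heterogeneous case as a question.
- Edge information and feature information are known to add when Gaussian vertex features are observed [9, 20].

Here no features are observed, and the relation between the geometries is unknown, nonlinear and possibly only partial.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$ and $N=\binom n2$. The letter $e$ denotes an unordered vertex pair, and $\tau e$ is its image under a permutation $\tau$. The set of fixed points of $\tau$ is $\mathrm{Fix}(\tau)$. Matrix norms are the operator norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$. Distances between points use the sup norm $|\cdot|$. "With high probability" (whp) means with probability tending to one.

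### 1.2 Correlated heterogeneous latent position graphs

**Definition 1.** Let $\Omega\subset\mathbb R^D$ be bounded and open, and let $\mu$ be a probability measure with a positive bounded density on $\Omega$. Let $W_1,W_2:\Omega^2\to[c_0,1-c_0]$, with $c_0>0$, be symmetric and extend to $C^\infty$ functions on $\mathbb R^{2D}$. Let $r\in(0,1]$. Draw $x_1,\dots,x_n$ independently from $\mu$, and put
$$Q_i(u,v)=rW_i(x_u,x_v).$$
Given the positions, the pairs $(A(e),B(e))$ are independent over $e$. They have Bernoulli marginals with means $Q_1(e)$ and $Q_2(e)$, and a feasible correlation $R(e)\ge0$.

Conditionally on the positions, this is the model $\mathrm{CorrER}(Q_1,Q_2,R)$ of [12].

**Definition 2.** Let $V_i(x)=\mathrm{span}\{\nabla_xW_i(x,y):y\in\Omega\}$. The kernels have *constant rank* if
$$d_1=\dim V_1(x),\qquad d_2=\dim V_2(x),\qquad k=\dim\big(V_1(x)\cap V_2(x)\big)$$
do not depend on $x\in\Omega$. We call $k$ the *shared dimension*.

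Any two real analytic kernels on a connected $\Omega$ have constant rank after a closed null set is deleted. Indeed, $V_1$, $V_2$ and $V_1+V_2$ have maximal dimension off the zero set of a nonzero analytic function. Erdős–Rényi graphs and stochastic blockmodels correspond to locally constant kernels, and have $k=0$.

**Standing assumptions.** Throughout, $\Omega,\mu,W_1,W_2$ are fixed, the kernels have constant rank, and $\Delta:=nr=n^{\gamma+o(1)}$ for some $\gamma\in(0,1]$. We write
$$p=d_1+d_2,\qquad d=p-k,\qquad \Lambda=n\Delta^{-k/2}.$$

## 2 Graph matchability

We observe $A$ and a copy of $B$ relabeled by an independent uniform permutation $\pi$.

**Definition 3.** An estimator *matches* the pair if it agrees with $\pi$ on $n-o_P(n)$ vertices. The pair is *unmatchable* if every estimator agrees with $\pi$ on only $o_P(n)$ vertices, even if it knows the model parameters.

**Example 4.** Let $\mu$ be uniform on $(0,1)$ and $r=1$. Take $W_1(x,y)=(1+xy)/3$ and $W_2(x,y)=W_1(1-x,1-y)$. The best connected vertices of $A$ are the worst connected in $B$, much as in the two-block example of [12]. Here $k=1$. The threshold is $n\varrho^2=2\log n$, half the Erdős–Rényi value, and polynomial time suffices for $\varrho\ge n^{-1/4+\varepsilon}$.

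The same conclusions hold on $(0,1)^3$ if $V_1$ is spanned by the first two coordinate directions and $V_2$ by the last two. In that case each network responds to a trait that the other ignores.

### 2.1 The information threshold

**Theorem 5.** *Let $\gamma>1/2$, $k\gamma<2$ and $R\equiv\varrho$.*

1. *If $\liminf n\varrho^2/\log n>4-2k\gamma$, the estimator of Section 2.3 matches the pair. It uses only the two graphs.*
2. *If $\limsup n\varrho^2/\log n<4-2k\gamma$, the pair is unmatchable.*

To see where the constant comes from, note that each graph locates a vertex to within $\Delta^{-1/2}$ in the directions it responds to. Agreement in the $k$ shared directions leaves about $\Lambda$ candidate partners per vertex. The edges supply $N\varrho^2/2$ nats against a remaining entropy of $n\log\Lambda$. The difficulty is that the estimator is not told what agreement means.

For sparser graphs the order of the threshold is the familiar one from [3, 15], as long as $k\gamma<2$.

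**Theorem 6.** *Let $\gamma<1/2$, $k\gamma<2$ and $R\equiv\varrho$. If $\varrho\Delta\to\infty$, any permutation maximizing the number of common edges matches the pair. If $\varrho\Delta\to0$, the pair is unmatchable.*

All proofs are in Appendix A.

### 2.2 Coordinates and patterns

We first give each graph its own coordinates. Let $\widehat\Delta$ be the mean degree of $A$, and put $\hat r=\widehat\Delta/n$ and $m=\lceil\log_2n\rceil$.

**Algorithm 1 (coordinates).**

1. Let $t$ be the least integer with $\widehat\Delta^{t-2}\ge n$. Let $\sigma$ be the largest power of $2$ not exceeding $\widehat\Delta^{-1/2}$. Put $M=nA^t/\widehat\Delta^t$.
2. Draw distinct uniform *landmark* vertices $w_1,\dots,w_m$ and independent standard normals $g_{ij}$. For $i\ge1$ put $\xi_i(u)=\sum_{j\le m}2^{-j}g_{ij}M(u,w_j)$.
3. Let $\hat d_1+1$ be the least $j\ge1$ such that half of the points $(\xi_1(u),\dots,\xi_j(u))$ lie in at most $(\log n)^{j-1/2}$ cells of the grid of mesh $1/\log n$.
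4. Output the lattice points $\alpha_u=\lfloor(\xi_1(u),\dots,\xi_{\hat d_1}(u))/\sigma\rfloor$.
5. Repeat for $B$ to obtain $\hat d_2$ and $\beta_v$. Use the same $t$ and $\sigma$, the mean degree of $B$ in $M$, and fresh randomness.

Whp $\hat d_i=d_i$, so we write $p$ for $\hat d_1+\hat d_2$ as well. For most true pairs, $(\alpha_u,\beta_{\pi u})$ lies near an unknown surface of codimension $k$ in $\mathbb R^p$. We look for this surface in polynomial pieces, an idea related to [1, 7].

A *pattern of degree $\ell$* is a set
$$\Gamma=\{\lfloor P(z/\nu)\rfloor:z\in[\nu]^j\}\subset\mathbb Z^p,$$
where $0\le j\le p$, $\nu\in[n]$, and $P:\mathbb R^j\to\mathbb R^p$ is a polynomial map of degree at most $\ell$ with integer coefficients in $[-n,n]$. For fixed $p$ and $\ell$ there are $n^{O(1)}$ patterns. We say that $\Gamma$ *contains* $(u,v)$ if $(\alpha_u,\beta_v)\in\Gamma$.

### 2.3 Centering with a geometric penalty

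Keep the part of the spectral decomposition of $A$ with eigenvalues exceeding $\widehat\Delta^{1/2}\log n$ in absolute value. Clip its entries to
$$\big[\hat r/\log n,\ \min(\hat r\log n,\,1-1/\log n)\big],$$
and call the result $\widehat Q_1$. Define $\widehat Q_2$ from $B$ in the same way. Standardize entrywise, and set
$$\widehat A=\frac{A-\widehat Q_1}{\sqrt{\widehat Q_1(1-\widehat Q_1)}},\qquad \widehat B=\frac{B-\widehat Q_2}{\sqrt{\widehat Q_2(1-\widehat Q_2)}},\qquad T(\tau)=\sum_e\widehat A(e)\widehat B(\tau e).$$

Let $\mathcal G$ be the family of unions of at most $\sqrt n$ patterns of degree $p$. For $\Gamma\in\mathcal G$ define the cost
$$c_\Gamma(u,v)=\log(1+n\sigma^p|\Gamma|)+\mathbf 1\{(\alpha_u,\beta_v)\notin\Gamma\}\log n.$$
This is roughly the code length of $v$ given $u$ and $\Gamma$. The estimator in Theorem 5 is any maximizer of
$$J(\tau)=\max_{\theta,\Gamma}\Big[\theta T(\tau)-\frac{N\theta^2}2-\sum_uc_\Gamma(u,\tau u)\Big],$$
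where $\Gamma\in\mathcal G$ and $\theta$ ranges over the multiples of $1/n$ in $[0,3\sqrt{\log n/n}]$. We do not claim that it can be computed efficiently.

### 2.4 Polynomial time at vanishing correlation

A single pattern of high degree can contain $n^{1-a}$ true pairs, for any fixed $a>0$. It then serves as a very noisy seed set, in the spirit of [21]. The next algorithm tries every pattern.

**Algorithm 2.** The input is the two graphs and $\varepsilon>0$. Put $a=\varepsilon/6$. The quantities $\widehat\Delta$ and $\hat r$ in Steps 2 and 3 refer to the whole graph $A$.

1. Choose independent uniform sets $U$ and $U'$ of $\lfloor n/\log n\rfloor$ vertices in $A$ and in $B$. Run Algorithm 1 on the induced graphs $A[U]$ and $B[U']$.
2. Assign each vertex of $U$ independently and uniformly to one of the classes $U_1,\dots,U_m$. Let $\Pi_i$ project onto the eigenvectors of $A[U_i]$ with eigenvalues at most $\widehat\Delta^{1/2}\log n$ in absolute value. Define $U'_i$ and $\Pi_i'$ likewise.
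3. For each pattern of degree $\lceil p/a\rceil$ and each $j\in[n]$, form the bipartite graph of pairs in $U\times U'$ that the pattern contains. Delete all edges at vertices of degree above $j$, and let $X$ be the resulting $0/1$ matrix. *Accept* a pair $(u,v)$, with $u\notin U$ and $v\notin U'$, if
$$Z_i(u,v):=A(u,U_i)\,\Pi_i\,X[U_i,U_i']\,\Pi_i'\,B(U_i',v)>n^{3a}\hat r\|X\|_F\quad\text{for all }i\le m.$$
4. Output a maximal matching among all accepted pairs, completed arbitrarily.

**Theorem 7.** *Fix $\varepsilon>0$ and suppose that*
$$\min_eR(e)\ge n^\varepsilon\max\big(\Delta^{-k/4},\ \Delta^{-1},\ n^{-1/2}\big).$$
*Then Algorithm 2 matches the pair. Whp it runs in time $n^{C}$, where $C$ depends only on $p$ and $\varepsilon$.*

The correlation may vary from edge to edge here. If $k\ge4$ and $k\gamma<2$, the condition reads $\min R\ge n^\varepsilon/\Delta$. By Theorem 6, no estimator improves this exponent.

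### 2.5 When is correlation needed?

**Algorithm 3.** Run Algorithm 1 and put $s=\lceil\log^2n\rceil$. Find a pattern of degree $p$, of least cardinality, that contains $s$ disjoint pairs of unmatched vertices. Match those pairs. Repeat while possible, then complete the matching arbitrarily.

**Theorem 8.** *If $\Delta^{k/2}/n\to\infty$, Algorithm 3 matches the pair for every $R$, including $R\equiv0$. Whp it runs in time $n^{C(p)}$. If $\Delta^{k/2}/n\to0$ and $R\equiv0$, the pair is unmatchable.*

## 3 Discussion

The structure that centering removes is useful even when it differs between the graphs. In the regime of Theorem 5, each shared dimension is worth $\frac12\log\Delta$ nats per vertex, and ignorance of the kernels costs nothing to leading order. One shared dimension already allows polynomial-time matching at polynomially small correlation.

Several questions remain. For $k\le3$ and $k\gamma<2$ there is a gap between Theorem 7 and the information threshold, and we prove no computational lower bound. We do not determine the thresholds on the boundaries $\gamma=1/2$ and $k\gamma=2$, nor the threshold for matching every vertex. The results are asymptotic for fixed kernels. The exponents in the running times are large, and we report no experiments.

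## A Proofs

Except when discussing lists in Section A.4, we take $\pi$ to be the identity. A pair $(u,v)$ is then *false* if $u\ne v$. Constants $C$ and $c$ may change from line to line.

We use the following form of [11, Theorem 5.2]. If a graph has independent edges with probabilities at most $r$, and $nr\ge\log n$, then $\|A-\mathbb EA\|\le C\sqrt{nr}$ with probability at least $1-1/n$. Hence whp
$$\|A-Q_1\|,\ \|B-Q_2\|\le C\sqrt\Delta.\tag{1}$$

We also need a low-rank approximation. Fix $a>0$. Cut a cube containing $\Omega$ into about $n^{a/2}$ subcubes, and on each one expand $W_1$ in its first argument to a high fixed order. This gives maps $\psi,\chi$ into a space of dimension at most $n^a$ with
$$|W_1(x,y)-\psi(x)\cdot\chi(y)|\le n^{-2}.\tag{2}$$
Put $Q_0(u,v)=r\psi(x_u)\cdot\chi(x_v)$. By (1), $\|A-Q_0\|\le C\sqrt\Delta$. By Weyl's inequality, every principal submatrix of $A$ then has at most $n^a$ eigenvalues above $\widehat\Delta^{1/2}\log n$ in absolute value. The same holds for $B$.

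### A.1 Geometry and coordinates

**Lemma 9.** *Let $h$ be smooth and of constant rank $j$ on an open set $O\subset\Omega$. Let $K\subset O$ be compact and $0<\zeta\le1$.*

1. *For every $z$, $\mu\{x\in K:|h(x)-z|\le\zeta\}\le C\zeta^j$.*
2. *There are finitely many smooth maps $\phi_i$ and a compact $K'$ with $K\subset K'\subset O$ such that $h(K)\subset\bigcup_i\phi_i([0,1]^j)\subset h(K')$.*
3. *Suppose $h=(f,g)$ has rank $d$, where $f$ and $g$ are submersions into $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$. Then for every $z\in\mathbb R^{d_2}$,*
$$\mu\{x\in K:\mathrm{dist}((f(x),z),h(K))\le\zeta\}\le C\zeta^k.$$
*The same holds with $f$ and $g$ exchanged.*

*Proof.* By the constant rank theorem, $K$ is covered by finitely many charts whose first $j$ coordinates are components of $h$, and in which $h$ depends only on those coordinates. This gives parts 1 and 2.

For part 3, take the first $d_2$ coordinates to be $g$. The image under $h$ of $\{x'\in K:|g(x')-z|\le\zeta\}$ is then covered by $O(\zeta^{d_2-d})$ cubes of side $\zeta$. By part 1 for $f$, each cube accounts for measure $O(\zeta^{d_1})$. Finally, $d_1+d_2-d=k$. ∎

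By Chebyshev's inequality, $\widehat\Delta/\Delta=\bar w+O_P(n^{-1/2})$, where $\bar w=\iint W_1\,d\mu\,d\mu$. So whp $(t,\sigma)$ takes one of boundedly many deterministic values. Each satisfies $t=O(1)$, $\Delta^{t-1}\ge n$ and $\sigma\asymp\Delta^{-1/2}$. By a union bound and passage to subsequences, we may treat $\sigma$ as deterministic and $t$ as fixed. We also condition on the two landmark sets being disjoint, which holds whp.

**Lemma 10.** *There are random smooth maps $F:\Omega\to\mathbb R^{d_1}$ and $G:\Omega\to\mathbb R^{d_2}$, with a joint law not depending on $n$ and independent of the positions of non-landmarks, such that:*

1. *Almost surely, on an open set $\Omega_0$ of full measure, $F$ and $G$ are submersions and $H=(F,G)$ has rank $d$.*
2. *Whp $\hat d_i=d_i$ for $i=1,2$, and*
$$\sum_u|\alpha_u-F(x_u)/\sigma|^2+\sum_u|\beta_u-G(x_u)/\sigma|^2=O_P(n).$$

*Proof.* We treat $A$. The argument for $B$ is the same.

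*Accuracy.* Write $A=Q_1+E$ and expand $A^t$. We have $\|Q_1\|_F\le\Delta$. By (1), every word containing both $Q_1$ and $E$ has Frobenius norm $O(\Delta^{t-1/2})$. So does $E^t$, since $\sqrt n\,\Delta^{t/2}\le\Delta^{t-1/2}$.

Let $\mathcal T$ be the integral operator of $W_1$ on $L^2(\mu)$, and let $W^{(t)}$ be the kernel of $\mathcal T^t$. Given $x_u$ and $x_v$, the entry $n\Delta^{-t}Q_1^t(u,v)$ has mean $W^{(t)}(x_u,x_v)+O(1/n)$. Its variance is $O(1/n)$, because any other position affects it by $O(1/n)$. With $\overline W=W^{(t)}/\bar w^t$ we obtain
$$\sum_{u,v}\big(M(u,v)-\overline W(x_u,x_v)\big)^2=O_P(n^2\sigma^2).$$

Extend the landmark positions to an infinite i.i.d. sequence $(y_j)$, extend the $g_{ij}$ likewise, and set
$$F_i(x)=\sum_{j\ge1}2^{-j}g_{ij}\overline W(x,y_j),\qquad F=(F_1,\dots,F_{d_1}).$$
The terms with $j>m$ contribute $O_P(1/n)$ uniformly. Averaging over the landmarks and using Minkowski's inequality gives, for each fixed $i$,
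$$\sum_u(\xi_i(u)-F_i(x_u))^2=O_P(n\sigma^2).\tag{3}$$

*Rank.* Fix $x$ and a direction $v$, and put $f=v\cdot\nabla_xW_1(x,\cdot)$. Then $v\cdot\nabla_xW^{(t)}(x,\cdot)=\mathcal T^{t-1}f$. If this vanishes, then $\mathcal Tf=0$ by self-adjointness. Differentiating $\mathcal Tf$ at $x$ in direction $v$ gives $\int f^2d\mu=0$, so $f=0$. The converse is immediate, so the gradients $\nabla_x\overline W(x,y)$ span exactly $V_1(x)$.

Almost surely $(y_j)$ is dense in $\Omega$. Given this sequence, the $\nabla F_i(x)$ are independent nondegenerate Gaussian vectors in $V_1(x)$. The first $d_1$ of them almost surely form a basis. Fubini's theorem gives part 1, since $\dim(V_1+V_2)=d$.

*Dimension.* Put $\zeta=1/\log n$ and take a compact $K\subset\Omega_0$ with $\mu(K)>0.9$. By (3), all but $o_P(n)$ vertices have error below $\zeta$ in the first $d_1+1$ coordinates.

For $j\le d_1$, Lemma 9(1) and Chernoff's bound show that whp each grid cell receives $O(n\zeta^j)$ such vertices with positions in $K$. Any $\zeta^{1/2-j}$ cells therefore hold fewer than $n/2$ points.

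For $j=d_1+1$, the map $(F_1,\dots,F_j)$ has rank $d_1$ on $\Omega_0$. By Lemma 9(2), $O(\zeta^{-d_1})$ cells hold more than $n/2$ points. Thus $\hat d_1=d_1$ whp, and (3) gives part 2. ∎

### A.2 Covering and counting

We use the following conventions. Fix a small $\eta>0$ and condition on the sequences defining $F$ and $G$. Choose a compact $K\subset\Omega_0$ with $\mu(K)\ge1-\eta/2$.

A vertex is *regular* if it is not a landmark and its position is in $K$. A regular vertex is *good* if both of its errors in Lemma 10(2) are at most $L$. For a large deterministic $L=L(\eta)$, with unconditional probability at least $1-\eta-o(1)$, all but $\eta n$ vertices are good.

Constants may depend on $F,G,K,L$. Since the law of the conditioning variables does not depend on $n$, statements that hold whp conditionally also hold whp unconditionally. Each proof ends by letting $\eta\to0$.

**Lemma 11.** *Fix $\ell$, and let $q$ be an integer with $\sigma^{-1/(\ell+1)}\le q\le\lceil1/\sigma\rceil$. There are $O(q^d)$ patterns of degree $\ell$ that together contain $(u,u)$ for every good $u$. Each has $O((q\sigma)^{-d})$ points and lies within distance $O(1)$ of $H(K')/\sigma$.*

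*Proof.* Take the maps $\phi_i$ of Lemma 9(2) for $H$, and cut $[0,1]^d$ into $q^d$ cubes. For a cube with corner $z_0$, consider $z\mapsto\phi_i(z_0+z/q)/\sigma$ on $[0,1]^d$.

This map is within $O(q^{-\ell-1}/\sigma)=O(1)$ of its Taylor polynomial of degree $\ell$. The coefficients are $O(\sqrt n)$, and rounding them to integers costs $O(1)$. With $\nu=\lceil1/(q\sigma)\rceil$, the map moves by $O(1)$ between neighboring points of the grid of mesh $1/\nu$. So its image is within Hausdorff distance $O(1)$ of a pattern with at most $\nu^d$ points. Boundedly many translates of that pattern cover all lattice points within $L$ of the image. ∎

Say that $(u,v)$ is *near* a set $\Gamma\subset\mathbb Z^p$ if both vertices are regular and $(F(x_u),G(x_v))/\sigma$ is within $L$ of $\Gamma$. This event does not involve the edges. If $\Gamma$ contains a pair of good vertices, that pair is near $\Gamma$. By Lemma 9(1),
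$$\mathbb P((u,u)\text{ near }\Gamma)\le C\sigma^d|\Gamma|,\qquad \mathbb P((u,v)\text{ near }\Gamma)\le C\sigma^p|\Gamma|\quad(u\ne v).\tag{4}$$

Call a family of $j$ false pairs *separated* if its $2j$ indices are distinct. By independence,
$$\mathbb E\,\#\{\text{separated families of }j\text{ pairs near }\Gamma\}\le\frac{(Cn^2\sigma^p|\Gamma|)^j}{j!}.\tag{5}$$
The false pairs of a partial matching form paths and cycles on $[n]$. They therefore split into three separated families.

### A.3 Proof of Theorem 5(1)

Let $A^\circ,B^\circ,T^\circ$ be defined like $\widehat A,\widehat B,T$, with the true $Q_i$ in place of $\widehat Q_i$. Given the positions, the law of $(A(e),B(e))$ has density $1+\varrho A^\circ(e)B^\circ(e)$ with respect to the product of its marginals. Consequently, for all pairs $e,e'$,
$$|A^\circ(e)B^\circ(e')|\le C/r,\qquad\mathbb E\,(A^\circ(e)B^\circ(e'))^2=1+O(\varrho/r).\tag{6}$$

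**Lemma 12.** *If $\gamma>1/2$, then $\max_\tau|T(\tau)-T^\circ(\tau)|=o_P(n^{3/2}+\varrho n^2)$.*

*Proof.* Fix $0<a<(\gamma-1/2)/2$ and condition on the positions. Whp the thresholded matrix has rank at most $n^a$ and is within $2\widehat\Delta^{1/2}\log n$ of $Q_0$ in operator norm. Whp the clipping interval contains all entries of $Q_1$ and $Q_2$. Hence
$$\|\widehat Q_i-Q_i\|_F^2\le\Delta n^{a+o(1)}.\tag{7}$$

Matrices of rank at most $n^a$ and norm at most $n$ have an entrywise $n^{-10}$-net of size $\exp(n^{1+a+o(1)})$. Clip its members using each of the at most $n^2$ possible values of $\hat r\asymp r$, and keep those satisfying (7). Whp each $\widehat Q_i$ is within $n^{-10}$ of a retained matrix $Q_i'$. Replacing $\widehat Q_i$ by $Q_i'$ changes $T$ by $o(1)$.

Now fix $Q_1',Q_2'$ and $\tau$. The standardized entries have the form $\omega_1A^\circ+b_1$ and $\omega_2B^\circ+b_2$, with deterministic coefficients bounded by $n^{o(1)}$. Entrywise,
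$$|\omega_i-1|\le n^{o(1)}|Q_i-Q_i'|/r,\qquad |b_i|\le n^{o(1)}|Q_i-Q_i'|/\sqrt r.$$
By (7), $\sum_e b_i^2\le n^{1+a+o(1)}$ and $\sum_e[(\omega_i-1)^2+b_i^2]\le v:=n^{2-\gamma+a+o(1)}$.

The difference of the two statistics is a sum of $N$ terms. By Cauchy–Schwarz, its mean is at most $\varrho n^{1+o(1)}\sqrt v+n^{1+a+o(1)}$ in absolute value. By (6), each term is bounded by $n^{o(1)}/r$, and the variances sum to at most $n^{o(1)}v(1+\varrho/r)$.

Coloring the cycles of $e\mapsto\tau e$ splits the terms into three independent classes. Put $z=n^{1+2a}$. By Bernstein's inequality, with probability at least $1-6\exp(-z)$ the deviation from the mean is at most
$$n^{o(1)}\Big(\sqrt{vz(1+\varrho/r)}+z/r\Big)\le n^{o(1)}\big(\sqrt{vz}+\varrho v+z/r\big).$$
By the choice of $a$, the mean and the deviation are both $o(n^{3/2}+\varrho n^2)$. A union bound over $Q_1',Q_2'$ and $\tau$ finishes the proof. ∎

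Put $\lambda=1-k\gamma/2$, so that $\Lambda=n^{\lambda+o(1)}$. With $\theta$ ranging as in Section 2.3, let
$$I=\max_\theta N(\theta\varrho-\theta^2/2),\qquad \mathfrak s=n\log n+\varrho n^{3/2}\sqrt{\log n}.$$

**Proposition 13.** *Under the hypotheses of Theorem 5,*
$$J(\mathrm{id})\ge I-\lambda n\log n-o_P(\mathfrak s).\tag{8}$$
*Uniformly over $S\subset[n]$, with $\delta=|S|/n$,*
$$\log\sum_{\mathrm{Fix}(\tau)=S}\exp J(\tau)\le\delta^2I-\delta\lambda n\log n+o_P(\mathfrak s).\tag{9}$$

*Proof.* By Lemma 12 we may replace $T$ by $T^\circ$.

*Edges inside $S$.* Bernstein's inequality, (6) and a union bound show that whp, for all $S$ and $\theta$,
$$\theta\,\Big|\sum_{e\subset S}A^\circ(e)B^\circ(e)-\varrho\binom{|S|}2\Big|\le C\theta\Big(\sqrt{n^3(1+\varrho/r)}+\frac nr\Big)=o(\mathfrak s).\tag{10}$$
So these edges, with their share of the term $N\theta^2/2$, contribute at most $\delta^2I+o(\mathfrak s)$.

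Lemma 11 with $\ell=p$ and $q=\lceil\sigma^{-1/(p+1)}\rceil$ uses $o(\sqrt n)$ patterns. It gives a $\Gamma\in\mathcal G$ of size $O(\sigma^{-d})$ containing every good true pair. The identity then costs at most $n\log(1+C\Lambda)+\eta n\log n$. With (10) for $S=[n]$, this proves (8).

For (9), define $c^\circ_\Gamma$ like $c_\Gamma$, but charge $\log n$ when the pair is not near $\Gamma$. Replacing $c_\Gamma$ by $c_\Gamma^\circ$ raises the cost of any permutation by at most $2\eta n\log n$.

*Vertices inside $S$.* If $|\Gamma|\ge\sigma^{-d}/\log n$, every pair costs at least $(\lambda-o(1))\log n$. Otherwise, by (4), the probability that $\eta n$ true pairs are near $\Gamma$ is at most $2^n(C/\log n)^{\eta n}$. Since $\log|\mathcal G|=o(n)$ and $\lambda\le1$, whp, for all $\Gamma$ and $S$,
$$\sum_{u\in S}c_\Gamma^\circ(u,u)\ge(\delta\lambda-\eta-o(1))\,n\log n.\tag{11}$$

*Vertices outside $S$.* Apply Markov's inequality to (5) with a factor $\exp(n)$ to spare, and use $n^j/j!\le\exp(n)$. Whp, for all $\Gamma\in\mathcal G$ and all $j$, at most $\exp(Cn)(n\sigma^p|\Gamma|)^j$ partial matchings consist of $j$ false pairs near $\Gamma$.

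Each remaining vertex outside $S$ has at most $n$ possible partners and pays an extra $\log n$. Summing over $j\le n-|S|$ gives
$$\sum_{\mathrm{Fix}(\tau)=S}\exp\Big(-\sum_{u\notin S}c^\circ_\Gamma(u,\tau u)\Big)\le\exp(Cn).\tag{12}$$

*The other edges.* Condition on the positions. We factor over the cycles of $e\mapsto\tau e$, as in [19]. Expand $\exp(\theta A^\circ(e)B^\circ(\tau e))$ in the orthonormal bases $(1,A^\circ(e))$ and $(1,B^\circ(\tau e))$, and let $\mathsf M_e$ be the $2\times2$ coefficient matrix. Since $\theta/r\to0$,
$$\mathsf M_e(1,1)=1+(1+o(1))\theta^2/2,\qquad\|\mathsf M_e\|_F^2=1+O(\theta^2).$$
Put $\mathsf R=\mathrm{diag}(1,\varrho)$ and $\mathsf N_e=\mathsf R^{1/2}\mathsf M_e\mathsf R^{1/2}$. Then
$$\|\mathsf N_e\|_F^2\le1+(1+o(1)+O(\varrho))\,\theta^2.$$

The expected product of the exponentials around a cycle is $\mathrm{tr}\prod\mathsf N_e$. For a cycle of length at least two, this is at most $\prod\|\mathsf N_e\|_F$. At most $n/2$ cycles of length one are not inside $S$. They come from transpositions, and each contributes $\exp(o(1))$. Therefore
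$$\mathbb E\exp\sum_{e\not\subset S}\Big(\theta A^\circ(e)B^\circ(\tau e)-\frac{\theta^2}2\Big)\le\exp(o(\mathfrak s)).\tag{13}$$

The weights in (12) do not depend on the edges. Multiply (13) by these weights and sum over $\tau$. Markov's inequality with a factor $\exp(2n)$ to spare bounds the resulting random sum by $\exp(o(\mathfrak s))$, simultaneously for all $(S,\theta,\Gamma)$. Combine this with (10) and (11), and sum over $\theta$ and $\Gamma$, to obtain (9). ∎

Assume the hypothesis of Theorem 5(1). We claim that $I-\lambda n\log n\ge c\,\mathfrak s$. If $\varrho\le3\sqrt{\log n/n}$, this follows from $I=N\varrho^2/2-O(1)$. Otherwise the largest $\theta$ gives $I\ge N\theta\varrho/2\ge(9/4-o(1))\,n\log n$, and the claim follows again.

If a maximizer of $J$ has $\delta n$ fixed points, then (8) and (9) give
$$I-\lambda n\log n\le\delta\,(I-\lambda n\log n)+o_P(\mathfrak s).$$
Hence $\delta\to1$ in probability. ∎

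### A.4 Proofs of the converses

Here $\sigma=\Delta^{-1/2}$, and $K\subset\Omega$ is a deterministic compact set with $\mu(K)\ge1-\eta$. We give the estimator labels that locate each vertex to within $\sigma$.

Near any point, choose $f=(W_1(\cdot,y_j))_{j\le d_1}$ whose gradients form a basis of $V_1$. Complete $f$ to a chart onto a small box. In this chart every $W_1(\cdot,y)$ depends only on $f$, so
$$|W_1(x,y)-W_1(x',y)|\le C|f(x)-f(x')|.$$
Choose $g$ likewise for $W_2$. Partition $K$ into finitely many Borel sets $K_i$, each with closure inside such a neighborhood, with maps $f_i$ and $g_i$. For $x\in K_i$ define the labels
$$\kappa_1(x)=(i,\lfloor f_i(x)/\sigma\rfloor),\qquad\kappa_2(x)=(i,\lfloor g_i(x)/\sigma\rfloor).$$
There are $O(\sigma^{-d_j})$ labels of type $j$. By Lemma 9(1), each value of $(\kappa_1,\kappa_2)$ has probability $O(\sigma^d)$.

Reveal the positions and partners of the vertices outside $K$. For the remaining $n'$ vertices, reveal $\kappa_1$ in $A$ and $\kappa_2$ in the relabeled $B$.

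Choose a representative position for each label. Let $\mathbb P^*$ be the model in which $A$ and $B$ are generated independently, each from its own representatives and the revealed positions. Write
$$Y=\log\frac{d\mathbb P}{d\mathbb P^*}=Y_1+Y_2+Y_3,\qquad Y_3=\sum_e\log\big(1+\varrho A^\circ(e)B^\circ(e)\big),$$
where $Y_1$ and $Y_2$ are the log-likelihood ratios of the two marginals given the positions.

The positive part of a log-likelihood ratio has mean at most the Kullback–Leibler divergence plus one. Passing to representatives changes each edge probability by $O(r\sigma)$, which costs $O(r\sigma^2)=O(1/n)$ in divergence. Hence $Y_1+Y_2\le O_P(n)$.

**Lemma 14.** *Let $\mathcal L$ be a set of permutations computed from these observations and independent randomness. Whp, either $\pi\notin\mathcal L$ or*
$$\log|\mathcal L|\ge n'\log\Lambda-Y-Cn.$$

*Proof.* Condition on the independent randomness and on the data revealed outside $K$. Then $\pi$ is uniform over $n'!$ possibilities.

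Let $\mathbb P_0$ be the law of the observations when all labels are independent and uniform, and the graphs are generated from them as in $\mathbb P^*$. This law does not depend on $\pi$. Given $\pi$, the observations under $\mathbb P^*$ have density at most $(C\sigma^{d-p})^{n'}$ with respect to $\mathbb P_0$. Summing over $\pi$,
$$\mathbb E\Big[\exp(-Y)\frac{\mathbf 1\{\pi\in\mathcal L\}}{|\mathcal L|}\Big]\le\mathbb E^*\frac{\mathbf 1\{\pi\in\mathcal L\}}{|\mathcal L|}\le\frac{(C\sigma^{-k})^{n'}}{n'!}\le\exp(Cn)\Lambda^{-n'}.$$
Now apply Markov's inequality. ∎

**The converses in Theorems 6 and 8.** The largest feasible correlation of an edge pair is bounded below. So the joint law of the pair is a mixture of the product law and the maximally correlated law, with weight $O(\varrho)$ on the latter. By convexity, its mutual information is at most $C\varrho$ times the entropy of $A(e)$, and so is $O(\varrho r\log n)$. Thus
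$$Y\le O_P(n+\varrho\Delta n\log n).$$
In both theorems $\Lambda\to\infty$, and this bound is $o_P(n\log\Lambda)$.

Call a pair of labeled vertices *compatible* if some $x\in K$ carries both labels. Let $\deg(u)$ count the compatible partners of $u$. True pairs are compatible, and Lemma 9(3) gives $\sum_u\deg(u)=O_P(n\Lambda)$.

Fix an estimator $\hat\pi$ and $\delta>0$, and put $j=\lceil\delta n\rceil$. Let $\mathcal L$ consist of the permutations that respect the revealed partners, use only compatible pairs elsewhere, and agree with $\hat\pi$ on at least $j$ labeled vertices. Since $z\le\exp z$,
$$|\mathcal L|\le2^n\Lambda^{n'-j}\exp\Big(\sum_u\deg(u)/\Lambda\Big)=\Lambda^{n'-j}\exp(O_P(n)).$$
By Lemma 14, whp $\pi\notin\mathcal L$. So $\hat\pi$ is correct on at most $(\delta+\eta+o_P(1))n$ vertices. Both $\delta$ and $\eta$ are arbitrary. ∎

**Proof of Theorem 5(2).** Now $\mathfrak s\asymp n\log n$ and $\varrho/r\to0$. Also $I=N\varrho^2/2-O(1)\le(\lambda-c)\,n\log n$ for a fixed $c>0$. By (6) and Taylor expansion, each term of $Y_3$ has conditional mean $(1+o(1))\varrho^2/2$ and variance $O(\varrho^2)$. Hence $Y\le I+o_P(n\log n)$.

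Fix $\hat\pi$ and $\delta>0$, and take $\eta<c\delta/4$. Call $\tau$ *plausible* if $J(\tau)\ge I-(\lambda+\eta)n\log n$. By (8), $\pi$ is plausible whp. By (9), whp the number of plausible permutations that agree with $\pi$ on at least $\delta n$ vertices is at most
$$M_0=\exp\big((\lambda-c\delta+2\eta)\,n\log n-I\big).$$

For each $S$ with $|S|\ge\delta n$, list the plausible permutations that agree with $\hat\pi$ on $S$. Let $\mathcal L$ be the union of those lists that have at most $M_0$ members. Then $|\mathcal L|\le2^nM_0$, so Lemma 14 shows that whp $\pi\notin\mathcal L$.

On the other hand, suppose $\hat\pi$ is correct on a set $S$ of size at least $\delta n$. Outside an event of vanishing probability, the list for $S$ contains $\pi$ and has at most $M_0$ members. So the probability that $\hat\pi$ is correct on $\delta n$ vertices tends to zero. ∎

### A.5 Proof of achievability in Theorem 6

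This is the standard union bound. Fix $\eta>0$. Each pair is an edge of both graphs with probability at least $c\varrho r$. Since $\varrho\Delta\to\infty$, Chernoff's bound shows that whp, for every $S$ with $|S|\le(1-\eta)n$, at least $c\eta\varrho\Delta n$ common edges are not inside $S$.

A permutation with fixed set $S$ fixes at most $n/2$ of these edges. To score as well as the identity, it therefore needs
$$\sum_{e:\,\tau e\ne e}A(e)B(\tau e)\ge3j$$
for an integer $j\asymp\varrho\Delta n$.

The summands have means at most $r^2$ and split into three conditionally independent classes. So this event has probability at most $3(Cn^2r^2/j)^j$. We have $n^2r^2/j=O(r/\varrho)\le n^{2\gamma-1+o(1)}$ and $j/n\to\infty$. The probability is thus $\exp(-\omega(n\log n))$, and a union bound over $\tau$ finishes the proof. ∎

### A.6 Proof of Theorem 7

Write $\varrho$ for the assumed lower bound on $R$.

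*Step 1: one pattern is a useful seed set.* Lemma 10 uses only the marginal laws, so Sections A.1 and A.2 apply to $A[U]$ and $B[U']$, with $\sigma=n^{o(1)}\Delta^{-1/2}$. A regular vertex now counts as good in $U$, or in $U'$, if its error in that graph is at most $L$.

Whp $|U\cap U'|\sim n/\log^2n$. The errors in $A[U]$ are independent of $U'$, and those in $B[U']$ are independent of $U$. So with probability at least $1-O(\eta)-o(1)$, half of the vertices of $U\cap U'$ are good in both graphs.

Apply Lemma 11 with $\ell=\lceil p/a\rceil$ and $q=\lceil\sigma^{-1/(\ell+1)}\rceil$. It gives at most $n^a$ patterns containing the true pairs of these vertices. Let $\Gamma_*$ be their union.

Only polynomially many lattice points $\beta$ occur as second components in $\Gamma_*$. For each of them, count the regular $w\in U$ such that $(F(x_w),\sigma\beta)$ is within $C\sigma$ of $H(K')$. By Lemma 9(3) and Chernoff's bound, whp every count is at most $j_0=n^{o(1)}(1+\Lambda)$.

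Hence every vertex of $U'$, good or not, has at most $j_0$ good neighbors in the bipartite graph of $\Gamma_*$. The good vertices of $U$ therefore have total degree at most $nj_0$. At most $n/\log^3n$ of them have degree above $j=\min(n,\lceil j_0\log^3n\rceil)$. The same holds with $U$ and $U'$ exchanged.

By pigeonhole, one matrix $X_*$ tried by the algorithm retains $n^{1-a-o(1)}$ true pairs. The classes $U_i,U_i'$ are assigned independently of $X_*$. So whp
$$\|X_*\|_F^2\le n^{1+o(1)}(1+\Lambda),\qquad\sum_{w\in U_i\cap U_i'}X_*(w,w)\ge n^{1-a-o(1)}\quad\text{for all }i.\tag{14}$$

*Step 2: the projections remove the means.* Fix $i$ and $u\notin U$. Form the matrix with rows $\psi(x_w)$ for $w\in U_i\cup\{u\}$, with $\psi$ from (2). Let $P$ project onto its column space, and put $h=P(u,u)$. By exchangeability $\mathbb Eh\le n^a/|U_i|$. So $h\le n^{2a-1+o(1)}$ with probability at least $1-n^{-a}$.

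Since $P$ fixes that matrix,
$$\psi(x_u)=\sum_{w\in U_i}z_w\psi(x_w),\qquad z_w=\frac{P(u,w)}{1-h},\qquad\|z\|_2^2=\frac h{1-h}.$$
Thus $Q_0(u,U_i)=z^TQ_0[U_i]$. Also $\|Q_0[U_i]\Pi_i\|\le C\sqrt\Delta\log n$, by (1) and the definition of $\Pi_i$. The same reasoning applies to $B$.

It follows that all but $o_P(n)$ vertices $u$ lie outside $U\cup U'$ and satisfy
$$\|Q_1(u,U_i)\Pi_i\|_2^2,\ \|Q_2(u,U_i')\Pi_i'\|_2^2\le rn^{2a+o(1)}\quad\text{for all }i.\tag{15}$$
Call these vertices *clean*. Condition on the positions, on the algorithm's random choices, and on all edges inside $U\cup U'$. This fixes the clean vertices, the projections and every $X$. It leaves the law of the edges at clean vertices unchanged.

*Step 3: false clean pairs are rejected.* Fix $X$ and $i$, and put $\mathsf H=\Pi_iX[U_i,U_i']\Pi_i'$. For clean $u\ne v$, the rows $A(u,U_i)$ and $B(v,U_i')$ are independent, and their entries have variance at most $r$. Split each row into its mean and its centered part. By (15),
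$$\mathbb EZ_i(u,v)^2\le r^2n^{4a+o(1)}\|X\|_F^2.$$
So the $i$th test is passed with probability at most $n^{-a}$.

The $m$ tests use disjoint sets of vertex pairs, so all are passed with probability at most $n^{-am}$. There are $n^{O(1)}$ choices of $(u,v,X)$. Whp no false pair of clean vertices is accepted.

*Step 4: true clean pairs are accepted.* Take $X=X_*$ and a clean $u$. Let $\tilde a_w$ and $\tilde b_w$ be the centered entries of its two rows. We claim that
$$Z_i(u,u)=\sum_{w\in U_i\cap U_i'}X(w,w)\tilde a_w\tilde b_w+\mathcal E,\qquad\mathbb E|\mathcal E|\le rn^{2a+o(1)}\|X\|_F.$$
The remainder $\mathcal E$ has three parts.

- The terms involving a row mean are bounded by (15), as in Step 3.
- The sum $\sum_{w\ne w'}\mathsf H(w,w')\tilde a_w\tilde b_{w'}$ has second moment at most $2r^2\|X\|_F^2$.
- The sum $\sum_w(\mathsf H-X)(w,w)\tilde a_w\tilde b_w$ has mean absolute value at most $2rn^a\|X\|_F$. Indeed $\mathbb E|\tilde a_w\tilde b_w|\le r$, and $\mathsf H-X[U_i,U_i']$ has nuclear norm at most $2n^a\|X\|$ because each projection has corank at most $n^a$.

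Let $c_w=\mathbb E\tilde a_w\tilde b_w\ge c\varrho r$. Then $\mathbb E\tilde a_w^2\tilde b_w^2\le r^2+c_w$. So the main term has mean $\mathfrak m=\sum_wX(w,w)c_w$ and variance at most $r^2\|X\|_F^2+\mathfrak m$. By (14), the hypothesis on $\varrho$, and $\varepsilon=6a$,
$$\mathfrak m\ge\varrho rn^{1-a-o(1)}\ge n^{5a-o(1)}\max(1,\ r\|X\|_F).$$
The inequalities of Chebyshev and Markov show that each test fails with probability at most $n^{-a}$. So $(u,u)$ is accepted for all but $o_P(n)$ clean $u$.

A maximal matching can omit such a pair only by matching one of its ends to a vertex that is not clean. This affects $o_P(n)$ vertices. The running time follows from the number of patterns. ∎

### A.7 Proof of achievability in Theorem 8

Now $\Lambda\to0$. Apply Lemma 11 with $\ell=p$ and $q=\lfloor(cn/s)^{1/d}\rfloor$. This $q$ is admissible, because $k\le d\le p$ and $n^{1/k}=o(1/\sigma)$. For small $c$ we obtain at most $\eta n/s$ patterns that contain all good true pairs. Each has size at most $b=C(s/n)\sigma^{-d}$.

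Consider the rounds that begin with at least $\eta n$ good vertices unmatched in both graphs. By pigeonhole, one of these patterns contains $s$ available true pairs. So the algorithm continues, and it selects a pattern of size at most $b$.

Every pattern of size at most $b$ has $n^2\sigma^p|\Gamma|=O(s\Lambda)=o(s)$. With $j=\lceil\eta s/3\rceil$, the bound (5) is at most $\exp(-j)$. There are only $n^{O(1)}$ patterns. So whp none of size at most $b$ contains a matching of $\eta s$ false pairs of good vertices.

There are at most $n/s$ rounds. The rounds under consideration therefore create at most $\eta n$ false pairs of good vertices, and at most $2\eta n$ other false pairs. When these rounds end, any vertex that is not correctly matched is either not good, or good and unmatched in both graphs, or an end of one of these false pairs. There are at most $8\eta n$ such vertices.

Each round solves polynomially many bipartite matching problems, which gives the running time. ∎
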